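# A Low-Complexity Algorithm for Uncapacitated Transshipment with Real Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that solves exactly any uncapacitated transshipment problem on $n$ nodes that has an optimal solution, with arbitrary real costs and demands, in an expected $n^{2+o(1)}$ arithmetic operations. For the $n\times n$ transportation problem this is almost linear in the size of the input; Orlin's strongly polynomial bound is $O(n^3\log n)$. The algorithm combines two models: (a) the $\psi$–model, which handles real demands and small integer costs through a primal-only potential function that is never evaluated; and (b) the $c$–model, which handles real costs through a recursion on sparse networks. The first model uses a known data structure for minimum-ratio cycles.

**Key words.** Linear programming, transportation problem, potential function, strongly polynomial algorithm.

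## 1 Introduction

The complexity of an interior-point algorithm usually involves the dimension and a precision $t$. For an exact solution, $t$ grows with the length of the data. On a network with $n$ nodes, $m$ arcs and polynomially bounded integer data, Chen et al. [2] find a minimum-cost flow in time $m^{1+o(1)}$, and Wice [14] reports a near-linear bound. These results give no bound for real data.

Bounds independent of the data began with Tardos [12]. For the uncapacitated problem, the best published one known to us is Orlin's $O(n\log n\,(m+n\log n))$ [10]. Faster algorithms exist for special cases. Dadush, Orlin, Sidford and Végh [4] solve maximum bipartite $b$-matching, which has no costs, in time $n^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. Hair, Li, Li and Zhang [7] find shortest paths with real costs in time $m^{1+o(1)}$.

Todd [13] analyzed a simple combination of centering and affine-scaling steps by means of a primal-only potential function $\psi$. This function involves an unknown dual solution. Liao [8] developed the idea further, choosing directions that reduce $\psi$ for every gradient consistent with the available information. We use this principle to remove the precision from the complexity bound. Our main result, Theorem 4.1, is that the uncapacitated problem with real costs and real demands can be solved in an expected $n^{2+o(1)}$ operations. Arithmetic operations and comparisons have unit cost throughout.

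Section 2 treats the $\psi$–model, with real demands and small integer costs. It uses the $\ell_1$ steps and lazy updates of [2], the data structure of [1], and contraction as in [1, 10]. Section 3 treats the $c$–model, which reduces real costs to calls of the first model on networks of total size $n^{2+o(1)}$. Section 4 combines the two. We assume that $n$ and $m$ exceed a suitable constant.

## 2 The ψ–model

Let $A$ be the node-arc incidence matrix of a directed graph. The transshipment problem and its dual are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: s(y)\ge0\},\qquad s_{uv}(y):=c_{uv}+y_u-y_v.\tag{D}$$

Call $b$ *generic* if its entries sum to zero but no proper nonempty subset of them does. The support of every feasible flow is then connected and spanning. Hence the optimal $y^*$ is unique up to an additive constant, and we write $s^*:=s(y^*)$.

Call the network *rooted* if node 1 has arcs to and from every other node. If (P) has an optimum, adding the missing root arcs with cost $1+n\|c\|_\infty$ does not change the optimal flows. Indeed, shortest-path potentials in an optimal residual graph give these arcs positive slack.

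In this section the network is rooted, $b$ is generic, there is no negative cycle, and $c$ is integral with $\|c\|_\infty\le C$, where $1\le C\le m^{O(1)}$. Thus $s^*$ is integral and $0\le s^*_j\le3C$.

We shall contract arcs with $s_j^*=0$ until one node remains, which determines $y^*$. Vectors are indexed by the uncontracted arcs, including loops, and $A$ and $b$ refer to the contracted network. We write $u\equiv v$ for $Au=Av$, and $e$ for the all-ones vector.

Let $N:=12mC$, $M:=m^2N$ and $U:=40m^2M$. For $x>0$ define

$$\psi(x):=\sum_j\left(\frac{s_j^*x_j}{N}+\frac1{x_j}+\frac{x_j}{U}-\ln\frac{x_j}{U}\right).\tag{1}$$

Since $z-\ln z\ge z/2$, every summand is positive, and $\psi(x)\le m^2$ implies

$$m^{-2}\le x_j\le2m^2U,\qquad x_j\ge M\ \Rightarrow\ s_j^*=0.\tag{2}$$

With $L(t):=1/t+1/t^2$ we have $\nabla\psi(x)=s^*/N+e/U-L(x)$. We do not know this gradient. We do know its product with a circulation, because $s^*$ and $c$ have the same sum around a cycle of the original network.

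Put

$$\|u\|_x:=\sum_jL(x_j)|u_j|,\qquad \operatorname{dist}(x,x'):=\sum_j\Big|\int_{x'_j}^{x_j}L\Big|.$$

For a parameter $\epsilon\le1/4$, call $x$ *centered* if

$$|\nabla\psi(x)^Tu|\le2\epsilon\|u\|_x\quad\text{for all }u\equiv0.\tag{3}$$

A *phase* receives a sparse vector $p^0$ with polynomially bounded entries and moves $x$ to a point equivalent to $x+p^0$. We shall arrange that there is an unknown vector $w$ with

$$w\equiv p^0,\qquad w\ge0,\qquad (s^*/N+e/U)^Tw\le1.\tag{4}$$

**Lemma 2.1** *Let $x'$ be centered and let (4) hold.*

*(a) If $v\equiv w$, then $\nabla\psi(x')^Tv\le1+2\epsilon\|v\|_{x'}$.*

*(b) If $x>0$ and $x'\equiv x+\tau w$ with $\tau\ge0$, then*

$$\tfrac12\tau\|w\|_{x'}\le\psi(x)-\psi(x')+\tau+2\epsilon\operatorname{dist}(x,x').$$

**Proof.** By (4), $\nabla\psi(x')^Tw\le1-\|w\|_{x'}$. Applying (3) to $v-w$ gives (a).

For (b), let $B:=\psi(x)-\psi(x')-\nabla\psi(x')^T(x-x')$. Its $j$th term is $L(x_j')(x_j-x_j')-\int_{x_j'}^{x_j}L\ge0$. Hence $\|x-x'\|_{x'}\le B+\operatorname{dist}(x,x')$. Applying (3) to $x-x'+\tau w$ gives

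$$\psi(x)-\psi(x')\ge B+\tau\big((1-2\epsilon)\|w\|_{x'}-1\big)-2\epsilon\big(B+\operatorname{dist}(x,x')\big),$$

which implies (b). □

To compute directions we use the following result of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [1, Section 3]. Suppose that the arcs have lengths $\ell_j$ and gradients $g_j$, and write $\|u\|:=\sum_j\ell_j|u_j|$. A closed walk $\omega$ may traverse arcs in either direction. Let $g(\omega)$ be its signed gradient and $\ell(\omega)$ its length, counted with multiplicity.

**Proposition 2.2** *There is $\kappa=m^{-o(1)}$ with the following property. Let a graph with $O(m)$ arcs undergo insertions and deletions, with $\ell_j$, $1/\ell_j$ and $|g_j|$ polynomially bounded. With preprocessing time $m^{1+o(1)}$ and amortized update time $m^{o(1)}$, a deterministic algorithm maintains*

- *an explicit forest whose edges are mapped to arcs or to single nodes, with at most $1/\kappa$ copies of each arc; and*
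- *a closed walk $\omega$, given by $m^{o(1)}$ forest paths and single arcs, such that*

$$g(\omega)/\ell(\omega)\le\kappa\min\{g^Tu/\|u\|:\ u\equiv0,\ u\ne0\}.\tag{5}$$

A *step of size $\eta$* adds $2^i\omega$ to a flow, where the integer $i$ is chosen so that the *length* $2^i\ell(\omega)$ of the step lies in $(\eta/2,\eta]$. We need four additions to the data structure, each with amortized cost $m^{o(1)}$.

1. *Contraction.* A contracted arc stays in the graph, with length below $1/m$ times every other length that will occur. These arcs form a forest, so a circulation lifts uniquely and its norm at most doubles. After halving $\kappa$, (5) holds for the contracted network.
2. *Vectors.* Dynamic trees [11] let us add a multiple of $\omega$ to a stored vector, and read or overwrite an entry. An entry is the sum of an explicit number and the values on the copies of its arc. A copy that leaves the forest passes its value to the explicit number.
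3. *Meters.* In the same way we accumulate the unsigned length sent through each arc. Give the explicit part the threshold $t/2$ and each copy the threshold $\kappa t/2$. Path-minimum queries then raise an alarm by the time the total reaches $t$, and not before it reaches $\kappa t/2$.
4. *Folding.* We can replace a stored pair of vectors $(f,q)$ by $(f+tq,0)$. Both vectors are given by the same linear formulas in the stored numbers. So it suffices to time-stamp each stored pair of numbers and convert it when it is next accessed.

Let $J:=\lceil(\log m/\log(1/\kappa))^{1/3}\rceil$, and let $Q$ be a power of two in $[m^{1/J},2m^{1/J})$. Both $Q$ and $\kappa^{-O(J^2)}$ are $m^{o(1)}$.

The analogue of the affine-scaling direction is a shortest vector equivalent to a given $p$. Write $\operatorname{opt}(p):=\min\{\|v\|:v\equiv p\}$.

**Lemma 2.3** *Let $p$ have $k$ nonzeros and $\|p\|\le m^{O(1)}$. In amortized time $(k+1)m^{o(1)}$ we can form a stored vector $q\equiv p$ from a sequence of steps and an explicit vector on the support of $p$. The norm of the explicit vector plus the length of all steps taken is at most $K(\operatorname{opt}(p)+1)$, where $K=\kappa^{-O(J)}$.*

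**Proof.** We first describe a round for $p\neq0$ and a given $R\ge\operatorname{opt}(p)$. Add a parallel twin to each arc in the support of $p$, with length $\ell_j':=\ell_jR/\|p\|$. Let $r$ be the flow on the twins, initially zero, and put

$$\pi_j:=\ell_j'p_j,\quad z_j:=\ell_j'r_j,\quad\sigma_j:=|\pi_j|+R/k,\quad T:=16Q^2,\quad\Phi(z):=\frac T2\sum_j\frac{z_j^2}{\sigma_j}.$$

Then $\|\pi\|_1=R$ and $\sum_j\sigma_j=2R$. Twin $j$ has gradient $\partial\Phi/\partial r_j$, and all other arcs have gradient zero.

Repeat the following $T$ times: take steps of size $\eta:=\kappa R/(8Tk)$ while $g(\omega)\le-\kappa\ell(\omega)$, and then add $p/T$ to $r$. Update the gradient of a twin after each addition, and whenever its meter, with threshold $\eta$, raises an alarm. The gradient error per unit length is at most $2\eta Tk/R=\kappa/4$. So each step reduces $\Phi$ by at least $3\kappa/4$ times its length.

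Just before an addition, (5) gives $|g^Tu|\le\|u\|$ for all circulations. Take $u$ to be $p$ on the twins minus a shortest equivalent vector on the original arcs. This gives $\nabla\Phi(z)^T\pi\le2R+R/4$. The addition therefore increases $\Phi$ by at most $9R/(4T)+R/(2T)\le3R/T$.

It follows that $\Phi\le3R$ throughout and that the steps have total length at most $4R/\kappa$. By the Cauchy–Schwarz inequality, $\|z\|_1^2\le12R^2/T$. At the end, $p$ is equivalent to $r$ plus the flow placed on the original arcs. Regarding $r$ as a vector on the original arcs, we have

$$\|r\|\le\|p\|/Q,\qquad \operatorname{opt}(r)\le8R/\kappa.$$

Continue with $r$ and $8R/\kappa$. After $O(J)$ rounds the remainder has norm at most 1, and it becomes the explicit vector.

Since $\operatorname{opt}(p)$ is unknown, try $R=1,2,4,\ldots$ in the first round. Abandon a trial as soon as a round exceeds its length bound or fails to divide the norm by $Q$, and discard its flow by folding with $t=0$. Some trial with $R\le2\operatorname{opt}(p)+1$ succeeds. The length bounds of the trials form a geometric series, and each round takes $O(Tk/\kappa^2)$ steps. □

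Call the quantity bounded in Lemma 2.3 the *mass* of $q$. Arc $j$ contributes at least $\ell_j|q_j|$ to it.

A direction loses its usefulness on an arc whose length changes. We therefore keep a stack of directions, each of which repairs those above it. The depth $D=O(J)$ of the stack is fixed in the proof below. Put

$$\Lambda:=(K+1)^D,\qquad\epsilon:=\kappa/(576\Lambda),\qquad\rho:=\kappa\epsilon/32.$$

These numbers and their reciprocals are at most $m^{o(1)}$.

Each arc has a snapshot $\bar x_j$, length $\ell_j:=L(\bar x_j)$ and gradient $g_j:=c_j/N+1/U-\ell_j$. A contracted arc has gradient $c_j/N$. Each arc also accumulates a *charge*. The meters provide a list of *due* arcs. It contains every arc of charge at least $\rho$, and only arcs of charge at least $\rho m^{-o(1)}$.

Each open level $i$ has a stored vector $q^i$ and an explicit sparse vector $p^i$ satisfying

$$p^0\equiv q^1+\cdots+q^i+p^i.\tag{6}$$

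**Algorithm 1** (one phase):

*Refresh$(j)$.* For all open levels $i$, add $q_j^1+\cdots+q_j^i$ to $p_j^i$. Then set all $q_j^i:=0$, set $\bar x_j:=x_j$, and clear the charge of $j$.

*Center.* While $g(\omega)\le-\kappa\epsilon\ell(\omega)$: move $x$ by a step of size $\rho$, charge each arc its contribution to the length, and refresh the due arcs.

*Advance$(i,\delta)$.*

1. Open level $i$, with $q^i\equiv p^{i-1}$ from Lemma 2.3 and $p^i:=0$. Charge each arc $\delta$ times its contribution to the mass. If $i<D$, refresh the due arcs.
2. If $p^i=0$, move $x$ with velocity $q^1+\cdots+q^i$ for time $\delta$, close level $i$, refresh the due arcs, and Center. Otherwise call Advance$(i+1,\delta/Q)$ a total of $Q$ times, and close level $i$.

*The phase.* Center, and then call Advance$(1,\delta)$ for $\delta=2^{-h},2^{-h},2^{-h+1},\ldots,1/2$, where $h=O(\log m)$ is fixed below.

We use one copy of the data structure for Center and one for each level. A level that has been open for time $t$ contributes $tq^i$ to $x$. Refresh transfers $tq_j^i$ to the explicit part of $x_j$ before erasing $q_j^i$. Closing a level is a folding operation. Thus a move itself only advances a clock.

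**Lemma 2.4** *Suppose that (4) holds and $\psi(x)\le m^2/2$. Algorithm 1 moves $x$ to a point equivalent to $x+p^0$ and keeps $\psi\le m^2$. The net decrease $\Delta$ of $\psi$ is at least $-2$. The running time, amortized over the phases, is $m^{o(1)}(\Delta+3+|\operatorname{supp}p^0|)$.*

**Proof.** Refresh preserves (6). So every velocity is equivalent to $p^0$, and the durations sum to 1. We argue by induction over the moves, assuming that $\psi\le m^2$ so far.

*The depth.* By (2) and (4), $\|w\|+1\le m^\alpha$ for a constant $\alpha$. Choose $h$ and $D$ minimal with $2^h\ge m^\alpha$ and $Q^{D-1}\ge m^{\alpha+2}$. The norm of an open $q^i$ never increases, since an entry is erased whenever its length changes. By (6), the mass of a new $q^i$ is at most

$$K\big(\|w\|+1+\|q^1\|+\cdots+\|q^{i-1}\|\big).\tag{7}$$

Every mass is therefore at most $\Lambda m^\alpha\le m^{\alpha+1}$. An entry of $p^i$, $i\ge1$, is a sum of at most $D$ erased entries. So the arguments of Lemma 2.3 are polynomially bounded, with an exponent independent of $K$. Also, a call at level $D$ charges at most $1/m\le\rho$ in total.

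*Centrality.* All movement of an arc is charged in advance. Hence $\ell_j|x_j-\bar x_j|\le2\rho$ at all times. Since $|L'|\le L^2$, the function $1/L$ is 1-Lipschitz, and so $|L(x_j)-\ell_j|\le3\rho\ell_j$. In particular, $\|\cdot\|$ and $\|\cdot\|_x$ agree within a factor 2, and a step of Center reduces $\psi$ by at least $\kappa\epsilon/2$ times its length.

When Center stops, (5) bounds the gradient of every circulation $u$ by $\epsilon\|u\|$. Until the end of the next move, each $L(x_j)$ stays within a factor $1\pm7\rho$ of the length used in this test. Thus (3) holds throughout every move.

*The amount of movement.* Consider the end of any call of Center, and let $\Delta$ be the decrease of $\psi$ so far. Let $\mathcal C$ be the total length of the centering steps. Let $\mathcal A_i$ be the sum of $\delta$ times the mass over the level-$i$ calls begun so far, and put $\mathcal A:=\sum_i\mathcal A_i$. By Lemma 2.1(a), the moves have increased $\psi$ by at most $1+4\epsilon\mathcal A$. Therefore

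$$X:=\Delta+1+4\epsilon\mathcal A\ \ge\ \kappa\epsilon\,\mathcal C/2.\tag{8}$$

Let $\Gamma_i$ be the sum of $\delta\|w\|$ over the same level-$i$ calls, with the norm taken at the start of each call. These calls occupy cells of the grid that divides each top-level time interval into $Q^{i-1}$ equal parts. The first cell contributes at most 1. Every other cell is at most twice as long as its predecessor.

Apply Lemma 2.1(b) to the consecutive cells up to the present time, truncating the last if necessary. At each grid time use the iterate after any centering. The values of $\psi$ telescope, and the distances sum to at most $2(\mathcal A+\mathcal C)$. With (8), this gives

$$\Gamma_i+1\le2+8(X+4\epsilon\mathcal C)\le2+72X/\kappa.$$

By (7), $\mathcal A_i\le K(\Gamma_i+1+\mathcal A_1+\cdots+\mathcal A_{i-1})$. Hence $\mathcal A\le\Lambda(2+72X/\kappa)$, and the choice of $\epsilon$ gives $4\epsilon\mathcal A\le1+X/2$. Substituting in (8), we obtain

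$$0\le X\le2(\Delta+2).$$

Thus $\Delta\ge-2$ and $\mathcal A+\mathcal C\le m^{o(1)}(\Delta+3)$. In the next move each arc travels a length of at most $2\rho$, so $\psi$ increases by at most $1+m$. This completes the induction.

*The time.* The numbers of centering steps and refreshes are $m^{o(1)}(\mathcal A+\mathcal C)$, where unused charges are carried over between phases. A call has children only if it performs a refresh. For $i\ge1$, the support of $p^i$ consists of arcs refreshed while level $i$ was open. Each refresh therefore adds $O(QD)$ to the number of calls and to the total support of their arguments. Lemma 2.3 gives the stated time. □

We now choose the phases. The iterate routes an integer approximation $\hat b$ of $b/\mu$.

**Algorithm 2**:

Put one unit on every arc, and balance it on the root arcs to obtain a circulation $x$ with $e^Tx\le3m$. Set $\hat b:=0$ and $\mu:=\infty$. While more than one node remains:

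1. Set $\mu':=\min\{\mu/2,\ \max_{v\ne1}|b_v|\}$. For $v\ne1$, round $b_v/\mu'$ toward zero to get $\hat b'_v$. Node 1 takes the balance.
2. Let $p^0$ route $\hat b'-\hat b$, using one root arc for each node where this is nonzero. Run Algorithm 1, and set $\mu:=\mu'$ and $\hat b:=\hat b'$.
3. While some non-loop arc has $\bar x_j\ge2M$, contract it, adding the entries of $b$ and of $\hat b$ at its ends.

**Theorem 2.5** *For a rooted network with generic real $b$, polynomially bounded integer costs and no negative cycle, Algorithm 2 finds $y^*$ deterministically in $m^{1+o(1)}$ operations.*

**Proof.** Since $x_j$ and $\bar x_j$ agree within a factor 2, (2) justifies each contraction, and the remaining non-loop arcs have $x_j\le4M$. Also $\sum_{v\ne1}|\hat b_v-b_v/\mu|\le n$. So in step 1,

$$\sum_{v\ne1}|b_v|/\mu'\le2(8mM+n)\le18mM.\tag{9}$$

In particular, the rounding can be done by binary search.

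Let $x^*\ge0$ be an acyclic flow for $b$ in the contracted network with $s^{*T}x^*=0$. Obtain $w$ from $(1/\mu'-1/\mu)x^*$ by routing the rounding errors, at most $2n$ units, forward along root arcs. Then $s^{*T}w\le6nC\le N/2$. By (9), $e^Tw\le18m^2M+2n\le U/2$. Thus (4) holds.

Call $v\ne1$ active in a phase if $|b_v|\ge\mu'$. Every phase has an active node. By (9), each of the at most $2n$ nodes ever formed is active in $O(\log m)$ phases. So the number of phases and the total support of the vectors $p^0$ are $O(n\log m)$. A heap finds the active nodes.

Initially $\psi=O(m\log m)$. A contraction decreases $\psi$, and a phase increases it by at most 2. Hence Lemma 2.4 always applies, and the decreases $\Delta$ sum to $O(m\log m)$. Summing its time bounds proves the theorem. □

## 3 The c–model

Now let the costs be real. Assume that $b$ is generic, that there are no loops or parallel arcs, and that (P) has an optimum.

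As in Tardos [12], an approximation of $y^*$ lets us delete arcs with large slack. Doing this one scale at a time may take many calls of Theorem 2.5 on a dense network. We shall instead make most calls on sparse networks.

Write $|z|:=\max_vz_v-\min_vz_v$ for a vector on the nodes. For any network $H$ on our nodes, with demands $b$, define the *defect* $\delta_H(y)$ as the least $\delta\ge0$ such that

- $s_j(y)\ge-\delta$ on all arcs of $H$, and
- the arcs with $s_j(y)\le\delta$ support a feasible flow.

This is a form of the approximate optimality used in [6, 12]. Clearly $\delta_H(y)\le\delta_H(y')+|y-y'|$.

**Lemma 3.1** *Let $H$ have at most $m$ arcs, where $m\ge n$.*

*(a) For all $y,y'$, we have $|y-y'|\le n(\delta_H(y)+\delta_H(y'))$.*

*(b) In $m^{1+o(1)}$ operations we can compute $\delta:=\delta_H(y)$. If $0<\delta<\infty$, we can also either find $y'$ with $\delta_H(y')\le\delta/4$, or certify that every vector has defect greater than $\delta/8$.*

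**Proof.** (a) Suppose that the sorted entries of $y-y'$ have a gap greater than $\delta_H(y)+\delta_H(y')$, and let $S$ be the set of nodes above it. Every arc entering $S$ has $s_j(y')>\delta_H(y')$, so $\sum_{v\in S}b_v\le0$. Every arc leaving $S$ has $s_j(y)>\delta_H(y)$, so $\sum_{v\in S}b_v\ge0$. This contradicts genericity.

(b) To test whether a set of arcs supports a feasible flow, give them cost 0, add root arcs of cost 1, and check with Theorem 2.5 whether the optimal value is zero. Binary search among the absolute slacks then finds $\delta$.

Put $\gamma:=\delta/8$ and $\hat c_j:=\min\{\lceil s_j(y)/\gamma\rceil+1,\ 10n\}$. Then $\hat c_j\ge-7$, and some feasible flow $x$ uses only arcs with $\hat c_j\le9$.

Test for a negative cycle, using the deterministic $m^{1+o(1)}$ algorithm for minimum-cost flow with polynomially bounded integer data [1]. A simple negative cycle contains no arc of cost $10n$. Its mean slack, which does not depend on $y$, is therefore below $-\gamma$. This is the certificate.

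Otherwise add root arcs as in Section 2, find an optimal dual $\hat y$ for $\hat c$, and set $y':=y+\gamma\hat y$. Then $s_j(y')\ge-2\gamma$ for all arcs of $H$. An optimal flow $\hat x$ for $\hat c$ uses no arc of cost $10n$. If it did, a conformal decomposition of $\hat x-x$ would contain a cycle of cost at least $10n-9(n-1)>0$. Hence $s_j(y')\le0$ on the support of $\hat x$, and $\delta_H(y')\le2\gamma$. □

We next predict differences of $y^*$ by adding costs along short random walks. The use of the least element of a ball follows Cohen [3]. Random choices that rarely change under deletions are used similarly by Forster and Goranci [5].

Let $k:=\lceil\sqrt{\log n}\rceil$. For the purpose of walks, give each node a permanent dummy loop of cost zero. Choose a uniformly random order of the nodes, and $k$ independent random orders of the arcs and dummy loops.

For an arc set $E$ and $1\le i\le k$, consider the walks $(z,j_1,\ldots,j_i)$ in $E$ that start at any node $z$, ignore directions, and end at $v$. Select the lexicographically least one, comparing each position by its own order. Call $z(v):=z$ the *center* of $v$, and let $o(v)$ be the signed cost of the walk.

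Repeat this independently $\lceil6n^{2/k}\ln n\rceil$ times. A repetition together with a length $i$ is an *index*; there are $n^{o(1)}$ indices. We suppress the index in the notation.

An index *covers* the arc $(u,v)$ if $z(u)=z(v)$. Assign each arc to its first covering index, and give it the key $c_{uv}+o(u)-o(v)$. An uncovered arc has key $\infty$. With $r_v(y):=y_v-y_{z(v)}-o(v)$, a covered arc satisfies

$$s_{uv}(y)=\operatorname{key}(u,v)+r_u(y)-r_v(y).\tag{10}$$

The selected walk of length $i$ extends a selected walk of length $i-1$ to a neighbor. We keep these candidates in a heap at each node, and process deletions in order of increasing $i$. We also keep the arcs in a heap by absolute key, and in lists by end node and index. Initialization costs $n^{2+o(1)}$. Deleting a batch of $d$ arcs costs $n^{o(1)}(d+nf)$, where $f$ is the number of nodes at which some walk changes. A log allows the update to be undone at the same cost.

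For the analysis, let $E_t^*:=\{j:s_j^*\le t\}$ for $t\ge0$. These sets do not depend on the random orders. As $t$ decreases, record the following *events* at positive values of $t$:

- an event of weight 1 for each arc with $s_j^*=t$;
- an event of weight $2n$ for each node and index whose selected walk in $E_t^*$ contains such an arc.

**Lemma 3.2** *There is an explicit $W_*=n^{2+o(1)}$ such that, with probability at least $2/3$, the events have total weight at most $W_*$ and every arc of every $E_t^*$ is covered in $E_t^*$.*

**Proof.** Fix $t$ and an arc $(u,v)$, and let $B_i$ be the undirected ball of radius $i$ about $u$. The product of $|B_{i+1}|/|B_{i-1}|$ over $1\le i\le k$ is at most $n^2$, so one factor is at most $n^{2/k}$. For that $i$, the least node of $B_{i+1}$ lies in $B_{i-1}$ with probability at least $n^{-2/k}$. It is then the center of both $u$ and $v$. All repetitions fail with probability at most $n^{-6}$, and there are at most $n^4$ pairs of an arc and a set $E_t^*$.

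Now consider a fixed decreasing chain of subsets of a randomly ordered set with at most $n^2$ elements. If the elements are listed in reverse order of removal, the minimum of each subset is a record. So the chain has at most $1+2\ln n$ distinct minima in expectation.

Apply this to the first position of the walks ending at $v$. Conditional on the first order, apply it to the second position within each period in which the first is constant, and so on. The expected number of distinct selected walks is at most $(1+2\ln n)^{k+1}=n^{o(1)}$. The expected total weight is thus $n^{2+o(1)}$. Take $W_*$ to be four times this bound and use Markov's inequality. □

Assume from now on that the conclusions of Lemma 3.2 hold. Call a triple $(E,y,\theta)$ *sound* if

$$|y-y^*|\le\theta,\qquad E_\theta^*\subseteq E\subseteq E_{3\theta}^*.$$

Let $\lambda(W,\theta)$ be the least $\lambda\ge0$ such that the events in $(\lambda,3\theta]$ weigh at most $W$. Our aim is to reach an accuracy of about $\lambda(W,\theta)$ with work $Wn^{o(1)}$, although $\lambda(W,\theta)$ is unknown.

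Given $E$ and $W\ge n$, put $R:=W/(2n)$ and build a network $H$ as follows.

1. Include the $W$ arcs of largest absolute key, or all arcs if there are fewer. Call the other covered arcs *quiet*.
2. For each node $u$ and index, include the quiet arcs of that index leaving $u$ if there are at most $R$ of them. Otherwise include a new arc $(u,z(u))$ of cost $-o(u)$.
3. For each node $v$ and index, include the quiet arcs of that index entering $v$ if there are at most $R$ of them. Otherwise include a new arc $(z(v),v)$ of cost $o(v)$.

Loops are discarded. The size of $H$ and the time to build it are $Wn^{o(1)}$.

Call a node *stable* if it has no event in $(\lambda(W,\theta),3\theta]$.

**Lemma 3.3** *Let $(E,y,\theta)$ be sound and $\lambda:=\lambda(W,\theta)\le\theta$.*

*(a) At most $R$ nodes are unstable. The walks of a stable node $v$ are the same as in $E^*_{3\theta}$, lie in $E_\lambda^*$, and give $|r_v(y^*)|\le k\lambda$.*

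*(b) Every arc not included in step 1 is quiet and has absolute key at most $(2k+1)\lambda$.*

*(c) $\delta_H(y^*)\le n\lambda$.*

**Proof.** (a) Each unstable node accounts for weight at least $2n$. The walks selected for a stable node in $E^*_{3\theta}$ survive in $E^*_\lambda$, so they are selected in every intermediate set. Finally, $r_v(y^*)$ is a signed sum of at most $k$ optimal slacks along the walk.

(b) At most $W$ arcs of $E$ have $s_j^*>\lambda$ or an unstable end. Every other arc is covered, by Lemma 3.2 and (a). By (10), its absolute key is at most $(2k+1)\lambda$.

(c) At $y^*$, a new arc $(u,z(u))$ has slack $r_u(y^*)$. More than $R$ quiet arcs of its index leave $u$, so one of them has a stable head. Since that arc has nonnegative optimal slack, (10) gives $r_u(y^*)\ge-(3k+1)\lambda$. In the same way, a new arc $(z(v),v)$ has slack $-r_v(y^*)\ge-(3k+1)\lambda$.

An optimal flow is supported on $E_0^*\subseteq E$. If it uses an arc $(u,v)$ missing from $H$, then the second alternative occurred in both steps 2 and 3. We reroute this flow through the common center. By (10), the two new slacks sum to $-\operatorname{key}(u,v)$, so each is at most $(5k+2)\lambda\le n\lambda$. □

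We can now state the recursion. Here $W$ is $n$ times a power of two.

**Algorithm 3** (Improve$(W,y,\theta)$, on the current arc set $E$):

To *propose* $y'$ means to undo the deletions made in this call, and then return $y'$ if $|y'-y|\le2\theta$ and return $y$ otherwise.

1. If $W=n$, take a spanning tree in the union of the selected walks, and propose a vector with zero slack on it. If there is no such tree, propose $y$.
2. Set $y^1:=\operatorname{Improve}(W/2,y,\theta)$, and build $H$.
3. Starting from $y^1$, apply Lemma 3.1(b) $\lceil\log_4(400n^3)\rceil$ times to get $y^2$. If a defect is zero or infinite, or a certificate is found, propose the current vector. Otherwise set $\theta':=4n\delta_H(y^2)$.
4. Flag each node with $|r_v(y^2)|>\theta'/2$ for some index. Examine the arcs at flagged nodes and the $W$ arcs of largest absolute key. Delete those with $s_j(y^2)>2\theta'$, and update the walks. As soon as more than $R$ nodes are flagged, or more than $R$ nodes change a walk, stop and propose $y^2$.
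5. Propose $\operatorname{Improve}(W/2,y^2,\theta')$.

The deletions in step 4 may be wrong. The next lemma shows that this happens only when the required accuracy has already been reached.

**Lemma 3.4** *For $W\le n^{O(1)}$, Algorithm 3 always takes $Wn^{o(1)}$ operations. If $(E,y,\theta)$ is sound, its output $y'$ satisfies*

$$|y'-y^*|\le20n^2\lambda(W,\theta).\tag{11}$$

**Proof.** Apart from its two recursive calls, a call takes $Wn^{o(1)}$ operations whether or not its input is sound. This gives the time bound.

We prove (11) by induction on $W$. Write $\lambda:=\lambda(W,\theta)$. The output is always within $2\theta$ of $y$, so (11) holds if $\lambda>\theta$. Assume that $\lambda\le\theta$.

It is enough to prove (11) for the proposed vector. Indeed, if such a proposal is rejected, then $2\theta<20n^2\lambda+\theta$, so $y$ itself satisfies (11).

If $W=n$, all nodes are stable. The selected walks lie in $E_\lambda^*$ and join the ends of every arc of the connected graph $E_{3\theta}^*$. So the tree exists, and the proposal has error at most $n\lambda$.

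Let $W>n$, and put $\lambda':=\lambda(W/2,\theta)\in[\lambda,3\theta]$. By induction and Lemma 3.3(c),

$$\delta_H(y^1)\le n\lambda+20n^2\lambda'\le21n^2\lambda'.$$

If step 3 makes a proposal, its defect is at most $8\delta_H(y^*)\le8n\lambda$. By Lemma 3.1(a), its error is at most $9n^2\lambda$. Otherwise we have

$$0<\theta'\le\lambda'/4,\qquad |y^2-y^*|\le\theta'/4+n^2\lambda.\tag{12}$$

Suppose first that $\theta'\le8n^2\lambda$. Whatever is deleted, the proposal lies within $2\theta'$ of $y^2$. By (12), its error is at most $19n^2\lambda$.

Suppose now that $\theta'>8n^2\lambda$. Then $|y^2-y^*|<3\theta'/8$. By Lemma 3.3(a), only unstable nodes are flagged. By (10) and Lemma 3.3(b), an arc that is not examined has $s_j(y^2)\le(2k+1)\lambda+\theta'\le2\theta'$. Step 4 therefore deletes exactly the arcs with $s_j(y^2)>2\theta'$.

Since $\lambda<\theta'\le\theta$, the remaining set $E'$ satisfies

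$$E_\lambda^*\subseteq E_{\theta'}^*\subseteq E'\subseteq E_{3\theta'}^*.$$

So only unstable nodes change a walk, step 4 is completed, and $(E',y^2,\theta')$ is sound.

As $\lambda'>0$, the events in $[\lambda',3\theta]$ weigh more than $W/2$. By (12), this interval is disjoint from $(\lambda,3\theta']$. The events in the latter interval thus weigh less than $W/2$, which means that $\lambda(W/2,\theta')\le\lambda$. The induction hypothesis for step 5 gives (11). □

## 4 Complexity results

We now remove the genericity assumption and recover a flow.

**Theorem 4.1** *Let (P) be an uncapacitated transshipment problem on $n$ nodes, without loops or parallel arcs, with real $b$ and $c$. Suppose that it has an optimal solution. A randomized algorithm finds optimal solutions of (P) and (D) in an expected $n^{2+o(1)}$ arithmetic operations and comparisons. Its answer is always correct.*

**Proof.** Make the network rooted. Replace $b$ by $b+\varepsilon(1-n,1,\ldots,1)$ and $c$ by $c+\varepsilon\zeta$, where the $\zeta_j$ are independent and uniform in $\{1,\ldots,n^3\}$. For all sufficiently small $\varepsilon>0$, the demands are generic and an optimum exists.

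Our algorithms only add, subtract and compare quantities derived linearly from $b$ or $c$, and multiply them by dyadic rationals of $O(\log n)$ bits. Rounding is done by binary search. So $\varepsilon$ can be kept symbolic, using lexicographically ordered pairs.

As in the isolation lemma [9], the arcs with $s_j^*=0$ form a spanning tree with probability at least $1-1/n$. To see this, fix all costs except $c_j$. If some optimal flow has $x_j=0$, then increasing $c_j$ preserves the optimal dual and makes $s_j^*$ positive. So at most one value of $\zeta_j$ allows both $s_j^*=0$ and an optimal flow with $x_j=0$. Take a union bound over the arcs, and recall that a basic optimal flow is supported on a spanning tree.

Let $E$ contain all arcs. Then $(E,0,n\|c\|_\infty)$ is sound. Run Algorithm 3 with the least admissible $W\ge W_*$. With probability at least $2/3$, Lemma 3.2 applies and $\lambda=0$. In that case Lemma 3.4 shows that the output is exactly $y^*$, up to a constant.

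In $O(n^2)$ operations, check that the output is dual feasible, that its tight arcs form a spanning tree, and that the flow on this tree is nonnegative. If the check fails, repeat with new random choices. Each trial costs $n^{2+o(1)}$ and succeeds with probability at least $1/2$.

An accepted tree is optimal for all small $\varepsilon>0$, and hence for $\varepsilon=0$. Its flow and potentials for the original data solve (P) and (D). □

For rational input, the linear operations just described keep the numbers derived from $b$ and $c$ at polynomial length.

**Corollary 4.2** *(a) The transportation problem with $n$ sources, $n$ sinks, real costs and balanced nonnegative real marginals can be solved exactly in an expected $n^{2+o(1)}$ operations.*

*(b) A minimum-cost flow problem with real data, $n$ nodes, no parallel arcs and $d$ arcs of finite capacity can be solved in an expected $(n+d)^{2+o(1)}$ operations, provided that it has an optimum.*

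**Proof.** Part (a) is a special case of Theorem 4.1. For (b), replace an arc $(u,v)$ of capacity $a$ by a new node $t$ of demand $a$, an arc $(u,t)$ with the original cost, and an arc $(v,t)$ of cost zero. Decrease the demand of $v$ by $a$. The result is an equivalent uncapacitated problem on $n+d$ nodes. □

## 5 Conclusion

A potential function that cannot be evaluated may depend on the optimal solution itself. The function (1) starts at $O(m\log m)$ and pays for the work at all scales of the demands together. The $c$–model does the same for the costs, by counting changes of random walks in the unknown graphs $E_t^*$. Together they give the exponent 2 for the transportation problem, which cannot be improved because there are $n^2$ costs to read.

Theorem 4.1 does not improve Orlin's bound for networks with $O(n)$ arcs, or when every arc has a finite capacity. It remains open whether the $c$–model can be made deterministic, and whether the general capacitated problem with real data can be solved in $m^{1+o(1)}$ operations.
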